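\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\begin{document}
\mainmatter
\title{On Distances in Equilibria of Basic Network Formation\\ with a Vertex of Large Non-Leaf Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the sum version of the basic network creation game, where a node may exchange one of its edges for another in order to reduce its total distance to the other nodes. For two vertices $u,v$ of an $n$-vertex equilibrium graph, each with at least $\delta'\geq 2$ non-leaf neighbors, Nikoletseas, Panagopoulou, Raptopoulos and Spirakis bounded the average of $|\dist(u,z)-\dist(v,z)|$ over all $z$ by $\frac{\delta'+1}{\delta'-1}\leq 3$. We show that one vertex with many non-leaf neighbors, located anywhere in the graph, controls all pairs at once. If some vertex has $\Delta'$ non-leaf neighbors and the diameter is $D$, then the average is at most $1+O(\log D/\Delta'^{1/3})$ for every pair $u,v$. This is $1+o(1)$ when $\Delta'=\omega(\log^{3/2}n)$, and the constant $1$ is optimal. Without the factor $\log D$, we obtain $1+O(\Delta'^{-1/9})$ for pairs at distance at least $D/6$, and $2+O(\Delta'^{-1/9})$ for all pairs.

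We then turn to the diameter. We prove that it is $O(\epsilon^{-2}2^{1/\epsilon})$ when $\Delta'\geq n^{\epsilon}$, and in particular when there are at least $n^{1+\epsilon}$ edges. It is poly-logarithmic already when $\Delta'\geq n^{\Omega(1/\log\log n)}$.
\end{abstract}

\section{Introduction}

Many communication networks have no designer: their links are chosen by the participants, each of whom wants to be close to all the others. \emph{Network creation games} model this situation, and a central question about them is what the stable networks look like. In the game of Fabrikant et al.~\cite{FLMPS03}, a node pays a fixed price for every link that it builds, plus the sum of its distances to the other nodes. Demaine et al.~\cite{DHMZ12} bounded the Price of Anarchy of that game by $2^{O(\sqrt{\log n})}$, by showing that balls in an equilibrium grow quickly.

Alon et al.~\cite{ADHL13} removed the price from the model. In their \emph{basic network creation game}, the only move is to replace one incident edge by another. A graph is in \emph{sum-swap equilibrium} (SSE) if no such move reduces the distance sum of the node that makes it. They proved that graphs in SSE have diameter $2^{O(\sqrt{\log n})}$, conjectured a poly-logarithmic bound, and related the problem to graphs in which most distances are equal. Mihal\'ak and Schlegel~\cite{MS12}, working in a more general asymmetric model, bounded the diameter when the \emph{minimum} degree of the non-trivial 2-edge-connected component is at least $n^\epsilon$.

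The work closest to ours is that of Nikoletseas et al.~\cite{NPRS15}. Let $A_{u,v}(c)$ be the set of vertices $z\notin\{u,v\}$ with $|\dist(u,z)-\dist(v,z)|=c$. Their main theorem states that, in SSE,
\begin{equation}\label{old}
\sum_{c\geq 0}c\,|A_{u,v}(c)|\leq\frac{\delta'_{uv}+1}{\delta'_{uv}-1}\,n,
\end{equation}
where $\delta'_{uv}\geq2$ is the smaller of the numbers of non-leaf neighbors of $u$ and of $v$. The factor can be as large as $3$, and it is close to $1$ only if \emph{both} vertices have large degree. From (\ref{old}) they derived that the diameter is $O(\log^l n)$ if the maximum degree is at least $n/\log^l n$, or if there are no leaves and at least $n^2/\log^l n$ edges.

Later, Lavrov et al.~\cite{LLM19} showed that near-equality of most distances does not by itself force a poly-logarithmic diameter. Abiad et al.~\cite{AAM23} proved that bipartite graphs, block graphs and cactus graphs in SSE have diameter at most $2$. Very recently, Alimi et al.~\cite{ABGL26} constructed graphs in SSE of diameter $2k$, for every $k\geq2$, with all degrees at least $n^{1/(2k)}-1$. We know of no earlier strengthening of (\ref{old}).

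\subsection{Our Contribution}

Let $D$ be the diameter of a graph in SSE and let $\Delta'$ be the \emph{largest} number of non-leaf neighbors of any of its vertices. Our first contribution, Theorem~\ref{main}, is that
\[
\sum_{c\geq 0}c\,|A_{u,v}(c)|\leq\left(1+O\left(\frac{\log D}{\Delta'^{1/3}}\right)\right)n
\]
for \emph{all} vertices $u,v$, leaves included. Since $\log D=O(\sqrt{\log n})$, a single vertex with $\omega(\log^{3/2}n)$ non-leaf neighbors lowers the factor $3$ to $1+o(1)$ throughout the graph. In that case, differences larger than $2$ contribute only $o(n)$ to the sum. Both constants, $1$ and $2$, are best possible (Proposition~\ref{sharp}). Theorem~\ref{main} also gives bounds without $\log D$. These are below $3n$ for all pairs as soon as $\Delta'$ exceeds an absolute constant.

Our second contribution, Theorem~\ref{diam}, bounds $D$ in terms of $n$ and $\Delta'$. It gives constant diameter when $\Delta'\geq n^\epsilon$ for a fixed $\epsilon>0$, with no assumption on the minimum degree. It also lowers the number of edges that guarantees a poly-logarithmic diameter from $n^2/\mathrm{polylog}(n)$ to $n^{1+\Omega(1/\log\log n)}$.

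We do not improve (\ref{old}) when $\Delta'$ is a small constant, or when $\delta'_{uv}$ is itself of order $\Delta'^{1/3}$ or more.

The idea of averaging over all swaps of $u$ towards $v$ comes from \cite{NPRS15}, but our proofs do not use (\ref{old}). The argument in the arXiv version of \cite{NPRS15} bounds the new distance from $u$ to $z$ by $1+\dist(v,z)$. This needs further justification when every shortest $v$--$z$ path uses the deleted edge. We treat such vertices $z$ in Lemma~\ref{delete}, and they are the origin of our factor $\log D$.

\subsection{Organization of the Paper}

Section~\ref{first} recalls the model and gives an absolute bound on the gain from a new edge. Section~\ref{deleting} estimates the loss from a deleted edge, and Section~\ref{hub} shows how one vertex of large degree constrains the others. The main theorem and its sharpness are proved in Section~\ref{structure}. Section~\ref{dense} deals with the diameter, and Section~\ref{conclusions} lists open questions.

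\subsection{Notation}

Throughout, $G=(V,E)$ is a connected graph with $n\geq3$ vertices, $e(G)$ edges and diameter $D$. Logarithms are to base $2$, and $a^+=\max\{a,0\}$. We write $W(x)=\sum_z\dist(x,z)$, and $B_x(k)=\{z:\dist(x,z)\leq k\}$ is the $k$-vicinity of $x$.

A \emph{leaf} is a vertex of degree $1$, and the other vertices form the \emph{core}. As in \cite{NPRS15}, $N_{-1}(x)$ is the set of neighbors of $x$ in the core. We put $\delta(x)=|N_{-1}(x)|$ and $\Delta'=\max_x\delta(x)$, and we fix a vertex $w$ with $\delta(w)=\Delta'$. The number of leaves adjacent to $x$ is $\ell(x)$.

Let $Z$ be a uniformly random vertex and let $d_x$ be the random variable $\dist(x,Z)$. For an integer $j$ we define
\[
\Gamma_j(x,y)=\E[(d_x-d_y+j)^+],\qquad g(x,y)=\Gamma_{-1}(x,y).
\]
Thus $n\,g(x,y)$ is what $x$ would save if it were given the edge $xy$ for free, and $g(x,y)=0$ when $\dist(x,y)\leq1$. We often use that $\Gamma_{i+j}(x,y)\leq\Gamma_i(x,x')+\Gamma_j(x',y)$ for every vertex $x'$.

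\section{Distance Differences in the Sum Version of Swap Equilibria}

In this section we prove Theorem~\ref{main}. The proof plays two facts against each other. A vertex of large degree has an edge of little value, so it gains little from any new edge. A vertex of small degree reaches the whole graph through a few neighbors, so if it is often closer to $Z$ than $x$ is, then one of these neighbors offers $x$ a large gain.

\subsection{The Model and some Basic Properties}\label{first}

A \emph{swap} of a vertex $u$ deletes an edge $ux$ and inserts a non-edge $uv$. The graph is in SSE if no swap of any vertex $u$ decreases $W(u)$, where the cost in a disconnected graph is infinite. In all lemmas below, $G$ is in SSE and $D\geq3$.

The first lemma is known (see \cite[Lemma 1]{NPRS15} and \cite[Lemmas 3 and 4]{AAM23}). We recall the short proofs from \cite{AAM23}.

\begin{lemma}\label{leaves}
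Every bridge is incident to a leaf, and all leaves have the same neighbor.
\end{lemma}
\begin{proof}
Let $xy$ be a bridge whose sides $X\ni x$ and $Y\ni y$ satisfy $2\leq|X|\leq|Y|$. A neighbor $x'\in X$ of $x$ can swap $x'x$ for $x'y$, saving $|Y|$ and losing at most $|X|-1$. Next, suppose that distinct vertices $p,p'$ with $W(p)\leq W(p')$ both have leaves. A leaf $z$ of $p'$ pays $n-2+W(p')$. After moving to $p$ it pays $n-1+W(p)-\dist(p,z)$, which is less. \qed
\end{proof}

If there are leaves, we call their common neighbor $p$. Thus $\delta(x)=\deg(x)$ for every $x\neq p$. Since $D\geq3$, the core is a connected bridgeless graph with at least two vertices. Hence $\delta(x)\geq2$ in the core, while $\delta(x)=1$ for a leaf.

A neighbor $x$ of $u$ is \emph{safe for $v$} if $\dist(v,x)\leq\dist(v,u)$.

\begin{lemma}\label{safe}
For all vertices $u,v$ the following hold:
\begin{description}
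\item[A.] $g(u,v)\leq\Gamma_1(v,u)$ and $\E[d_u-d_v]\leq1$.
\item[B.] If $\dist(u,v)\leq1$, or if $u$ has two neighbors that are safe for $v$, then $g(u,v)\leq2$ and $\Gamma_1(v,u)\leq4$.
\end{description}
\end{lemma}
\begin{proof}
Both parts are clear if $\dist(u,v)\leq1$. Otherwise, let $x$ be safe for $v$ and let $u$ swap $ux$ for $uv$. A shortest path from $v$ to a vertex $z$ can traverse $ux$ only from $x$ to $u$, and in that case its part from $u$ to $z$ survives. So the new distance from $u$ to $z$ is always at most $1+\dist(v,z)$. It is also at most $\dist(u,z)$, unless $z$ belongs to the set $P_x$ of vertices to which all shortest paths from $u$ start with $ux$. As the swap is not profitable,
\[
g(u,v)\leq\E\left[\mathbf{1}_{Z\in P_x}(d_v-d_u+1)^+\right].
\]
The sets $P_x$ are disjoint. Hence $s\,g(u,v)\leq\Gamma_1(v,u)$, where $s\geq1$ is the number of safe neighbors. Part A follows, because $\Gamma_1(v,u)-g(u,v)=1+\E[d_v-d_u]$. By part A for the pair $v,u$, this difference is at most $2$. If $s\geq2$, then $g(u,v)$ is at most the difference, which gives part B. \qed
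\end{proof}

\begin{lemma}\label{absolute}
For all vertices $v,v'$ we have $g(v,v')\leq7$. Consequently, $\Gamma_1(v,v')\leq 9$ and $\E|d_v-d_{v'}|\leq15$.
\end{lemma}
\begin{proof}
Call $u$ \emph{good for $v$} if the hypothesis of Lemma~\ref{safe}B holds. Let $R$ be the set of core vertices that maximize $\dist(v,\cdot)+\dist(v',\cdot)$ over the core.

Suppose that $x\in R$ is not good for $v'$. Then $\dist(v',x)\geq2$, and the only neighbor of $x$ that is safe for $v'$ is its predecessor $x^-$ on a shortest path from $v'$. Note that $x^-\neq v'$ and that $x^-$ is in the core. Each of the other $\delta(x)-1\geq1$ core neighbors $y$ of $x$ satisfies $\dist(v',y)=\dist(v',x)+1$. By maximality, $\dist(v,y)=\dist(v,x)-1$ and $y\in R$.

If $x$ had degree $2$, then $y$ could swap $yx$ for $yx^-$, as in \cite[Lemma 1B]{NPRS15}. This increases its distance to $x$ by $1$, decreases its distances to $x^-$ and $v'$, and increases no other distance. So either $x=p$, or $\delta(x)\geq3$. In the second case $x$ is good for $v$.

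Now let $x_0\in R$ be as far from $v$ as possible. It is good for $v$, since otherwise the argument above, with $v$ and $v'$ exchanged, gives a vertex of $R$ farther from $v$. As long as $x_i$ is not good for $v'$, let $x_{i+1}\in R$ be a neighbor of $x_i$ farther from $v'$. This path ends at a vertex $u'$ that is good for $v'$. Its first vertex is good for $v$, and so are all its inner vertices except possibly $p$. Hence some $u$ with $\dist(u,u')\leq2$ is good for $v$, and
\[
g(v,v')\leq\Gamma_1(v,u)+g(u,u')+g(u',v')\leq4+1+2.
\]
The other two bounds follow from $(a+1)^+\leq(a-1)^++2$ and $|a|\leq1+(a-1)^++(-a-1)^+$. \qed
\end{proof}

\subsection{The Cost of Giving up an Edge}\label{deleting}

To benefit from a large degree we must also consider neighbors that are not safe. We measure the resulting error by
\[
\alpha=\max_{x,y}\Gamma_{-2}(x,y),\qquad\beta=4\alpha\log D,\qquad\Lambda=5+\beta.
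\]
By Lemma~\ref{absolute}, $\alpha\leq7$ and $\Lambda\leq5+28\log D$. Better bounds will follow in Lemma~\ref{boot}.

\begin{lemma}\label{delete}
For all vertices $u,v$, with $k=\dist(u,v)$, the following hold:
\begin{description}
\item[A.] $\delta(u)g(u,v)\leq\Lambda$.
\item[B.] $\delta(u)g(u,v)\leq\Gamma_1(v,u)+5g(v,u)+\beta$.
\item[C.] If $k\geq2$, then $\delta(u)g(u,v)\leq\Gamma_1(v,u)+\frac{2D}{k-1}\,g(v,u)$.
\end{description}
\end{lemma}
\begin{proof}
We may assume $k\geq2$. If $u$ is a leaf, parts B and C follow from Lemma~\ref{safe}A. Part A then follows from part A for $p$, because $g(u,v)\leq1+g(p,v)\leq1+\Lambda/2\leq\Lambda$. So let $u$ be in the core.

For $x\in N_{-1}(u)$, let $\lambda_x(z)=\dist_{G-ux}(u,z)-\dist(u,z)$, and let $\lambda=\sum_x\lambda_x$. For each $z$, at most one term of this sum is non-zero. Consider a shortest path tree rooted at $u$. As $ux$ is not a bridge, some other edge of $G$ leaves the subtree of $x$, and so $\dist_{G-ux}(u,x)\leq2D$. Therefore
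\begin{equation}\label{detour}
\lambda_x(z)\leq\dist_{G-ux}(u,x)-1\leq2D-1.
\end{equation}
We claim that, for every integer $s\geq3$,
\begin{equation}\label{tail}
\Pr[\lambda(Z)\geq2s]\leq\frac{2\alpha}{s-2}.
\end{equation}
Let $T_x=\{z:\lambda_x(z)\geq2s\}$ and suppose that $T_x\neq\emptyset$. By (\ref{detour}), a shortest $u$--$x$ path in $G-ux$ has length at least $2s+1$. Let $\pi_x$ consist of its first $s$ edges and let $y_x$ be the end of $\pi_x$. Then $\dist(u,y_x)=s$, since a path from $u$ to $y_x$ that starts with $ux$ has length at least $s+2$.

Let $z\in T_{x'}$, where $ux'$ is not the first edge of $\pi_x$. A path from $y_x$ to $z$ through $u$ has length at least $s+\dist(u,z)$. So does a path that avoids $u$, because together with $\pi_x$ it forms a $u$--$z$ walk in $G-ux'$. Thus $d_{y_x}-d_u\geq s$ on the union of these sets $T_{x'}$, and this union has probability at most $\Gamma_{-2}(y_x,u)/(s-2)\leq\alpha/(s-2)$. At most one non-empty set $T_{x''}$ is left out, and $y_{x''}$ gives the same bound for it. This proves (\ref{tail}). It follows that
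\begin{equation}\label{beta}
\E[(\lambda(Z)-5)^+]\leq2\sum_{s=3}^{D-1}\Pr[\lambda(Z)\geq2s]\leq4\alpha\sum_{i=1}^{D-3}\frac1i\leq\beta.
\end{equation}

Now let $S=\{z:\dist(v,z)=k+\dist(u,z)\}$, and let $u$ swap $ux$ for $uv$, where $x\in N_{-1}(u)$. The new distance from $u$ to $z$ is at most $\dist(u,z)+\lambda_x(z)$. If $z\notin S$, then shortest $v$--$z$ paths avoid $u$, so the new distance is also at most $1+\dist(v,z)$. Hence the distance to $Z$ increases by at most $\rho_x-(d_u-d_v-1)^+$, where
\[
\rho_x=\begin{cases}\lambda_x(Z)&\text{if }Z\in S,\\ \min\{\lambda_x(Z),(d_v-d_u+1)^+\}&\text{otherwise.}\end{cases}
\]
Since $G$ is in SSE, $g(u,v)\leq\E[\rho_x]$. Summing over $x$ gives
\[
\delta(u)g(u,v)\leq\min\left\{\E[\lambda(Z)],\ \Gamma_1(v,u)+\E[\lambda(Z)\mathbf{1}_{Z\in S}]\right\}.
\]
Part A follows from (\ref{beta}). Finally, $\Pr[Z\in S]\leq g(v,u)/(k-1)$, so part B follows from (\ref{beta}) and part C from (\ref{detour}). \qed
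\end{proof}

\subsection{The Influence of a Single Vertex of Large Degree}\label{hub}

The next lemma sorts the vertices by the first step of a shortest path from $y$. A similar count is used in \cite[Lemma 2.1]{LLM19} for distance-uniform graphs.

\begin{lemma}\label{cover}
For all vertices $x,y$ and every integer $j\geq-1$,
\begin{equation}\label{cover1}
\Gamma_{j+1}(x,y)\leq\sum_{y'\in N_{-1}(y)}\Gamma_j(x,y')+\Gamma_j(x,y)+\frac{1+\ell(y)}{n}.
\end{equation}
If $\dist(x,y)\geq2$, then
\begin{equation}\label{cover2}
\Gamma_{j+1}(x,y)\leq3\delta(y)\max_{y'\in B_y(1)}\Gamma_j(x,y').
\end{equation}
\end{lemma}
\begin{proof}
Let $S$ consist of $y$ and the leaves adjacent to it. If $Z\notin S$, then $d_{y'}=d_y-1$ for some $y'\in N_{-1}(y)$. If $Z\in S$, we use $(a+1)^+\leq a^++1$. This proves (\ref{cover1}). If $\dist(x,y)\geq2$, then $d_x-d_y+j\geq1$ on $S$, so $|S|/n\leq\Gamma_j(x,y)$. As $\delta(y)+2\leq3\delta(y)$, we obtain (\ref{cover2}). \qed
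\end{proof}

The last term of (\ref{cover1}) can be large when $y=p$. We compensate for it by using the modified degree
\[
\kappa(x)=\delta(x)+\frac{\Delta'\ell(x)}{\Lambda n}.
\]

\begin{lemma}\label{weights}
For all vertices $x,y$ we have $g(x,y)\leq3\Lambda/\kappa(x)$ and $\Gamma_0(x,y)\leq7\Lambda\kappa(y)/\kappa(x)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{delete}A, for the first bound it suffices to show that $\mu\,g(p,y)\leq2\Lambda^2/\Delta'$, where $\mu=\ell(p)/n$. This is clear if $\mu\leq\Lambda/\Delta'$ or $\dist(p,y)\leq1$, so assume that neither holds. Then $y$ is in the core and $\ell(y)=0$.

Every vertex $x$ with $\dist(x,p)\geq2$ satisfies $g(x,p)\geq\mu$, and hence $\delta(x)\leq\Lambda/\mu<\Delta'$. Therefore $\dist(w,p)\leq1$ and $\delta(y)\leq\Lambda/\mu$. By (\ref{cover1}) and Lemma~\ref{delete}A,
\[
g(p,y)\leq\Gamma_0(w,y)\leq(\delta(y)+1)\frac{\Lambda}{\Delta'}+\frac1n\leq\frac{2\delta(y)\Lambda}{\Delta'}\leq\frac{2\Lambda^2}{\mu\Delta'}.
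\]

For the second bound, note that $\kappa(x)\leq2\Delta'\leq 2n$. Thus $1/n\leq\Lambda/\kappa(x)$ and $\ell(y)/n\leq2\Lambda(\kappa(y)-\delta(y))/\kappa(x)$. Inserting these and the first bound in (\ref{cover1}), we get
\[
\Gamma_0(x,y)\leq\frac{\Lambda\,(\delta(y)+4+2\kappa(y))}{\kappa(x)}\leq\frac{7\Lambda\kappa(y)}{\kappa(x)},
\]
as required. \qed
\end{proof}

We defined $\Lambda$ in terms of $\alpha$. We now bound $\alpha$ in terms of $\Lambda$, which makes $\alpha$ small and $\Lambda$ bounded when $\Delta'$ is large.

\begin{lemma}\label{boot}
We have $\alpha\leq22\Lambda/\Delta'^{1/3}$. If $\Delta'\geq(176\log D)^3$, then $\Lambda\leq10$ and $\alpha\leq220/\Delta'^{1/3}$.
\end{lemma}
\begin{proof}
Put $Q=\Delta'^{1/3}$ and fix $u,v$. If some $y\in B_u(1)$ has $\kappa(y)\geq Q$, then $\Gamma_{-2}(u,v)\leq g(y,v)\leq3\Lambda/Q$. Suppose that there is no such $y$. If $\dist(u,w)\leq1$, then $g(u,w)=0$. Otherwise, Lemma~\ref{safe}A, inequality (\ref{cover2}) and Lemma~\ref{weights} give
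\[
g(u,w)\leq\Gamma_1(w,u)\leq3Q\cdot\frac{7\Lambda Q}{\Delta'}=\frac{21\Lambda}{Q}.
\]
Since $g(w,v)\leq\Lambda/\Delta'$, we obtain $\Gamma_{-2}(u,v)\leq g(u,w)+g(w,v)\leq22\Lambda/Q$.

If $Q\geq176\log D$, then $\Lambda=5+4\alpha\log D\leq5+\Lambda/2$, and so $\Lambda\leq10$. \qed
\end{proof}

\subsection{A Sharper Structural Characterization of Graphs in SSE}\label{structure}

We can now state our main result.

\begin{theorem}\label{main}
There is an absolute constant $c_0$ such that the following hold for every graph in SSE with $n\geq3$ vertices and diameter $D$, and for any two of its vertices $u,v$:
\begin{description}
\item[A.] $\displaystyle\sum_{c\geq0}c\,|A_{u,v}(c)|\leq\Big(1+\frac{c_0\log D}{\Delta'^{1/3}}\Big)n$.
\item[B.] $\displaystyle\sum_{c\geq3}(c-2)\,|A_{u,v}(c)|\leq\frac{c_0\log D}{\Delta'^{1/3}}\,n$.
\item[C.] The sum in part A is at most $(2+c_0\Delta'^{-1/9})n$. If $\dist(u,v)\geq D/6$, it is at most $(1+c_0\Delta'^{-1/9})n$.
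\end{description}
\end{theorem}

Parts A and C rest on the same argument, which we isolate first. An excess of $\E|d_u-d_v|$ over $1$ bounds the degree of $v$, then the degrees of all neighbors of $u$, and finally the degree of a third vertex $h$.

\begin{lemma}\label{chain}
Let $K\geq1$ and $\xi\geq0$, let $r\geq0$ be an integer, and let $\sigma$ be a function on $V$ with $\sigma\geq\delta$. Suppose that all $x,y$ with $\dist(x,y)\geq r$ satisfy
\begin{align}
g(x,y)&\leq K/\sigma(x),\label{H1}\\
\Gamma_0(x,y)&\leq K\sigma(y)/\sigma(x),\label{H2}\\
\delta(x)g(x,y)&\leq\Gamma_1(y,x)+Kg(y,x)+\xi.\label{H3}
\end{align}
If the pairwise distances between $u,v,h$ are at least $2r$, then
\[
\E|d_u-d_v|\leq1+4\xi+O(\sigma(h)^{-1/3}),
\]
where the implied constant depends only on $K$.
\end{lemma}
\begin{proof}
Every vertex of $B_u(1)$ is at distance at least $r$ from $v$ and from $h$, and likewise with $u$ and $v$ exchanged. So the hypotheses apply to all pairs used below.

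Write $\E|d_u-d_v|=1+2\eta$ and $q=\Pr[d_u=d_v]$. We may assume $\eta>2\xi$. Then $\dist(u,v)\geq2$, and $\eta\leq7$ by Lemma~\ref{absolute}. As distances are integers, $g(u,v)+g(v,u)=2\eta+q$. By symmetry we may assume that
\[
\gamma:=g(u,v)\geq\eta+q/2.
\]
The numbers $\Gamma_0(u,v)$ and $\Gamma_0(v,u)$ add up to $1+2\eta$, and by Lemma~\ref{safe}A they differ by at most $1$. Hence $\theta:=\Gamma_0(v,u)\geq\eta$.

\emph{The vertex $v$.} We have $\Gamma_1(v,u)\leq q+2\theta$, $g(v,u)\leq\theta$ and $q+\xi\leq2\gamma$. So (\ref{H3}) gives $(\delta(u)-2)\gamma\leq(K+2)\theta$. Since $\eta\leq\min\{\gamma,\theta\}$, this implies $\delta(u)\eta\leq(K+4)\theta$. On the other hand, (\ref{cover2}) and (\ref{H1}) give $\theta\leq3\delta(u)K/\sigma(v)$. The factor $\delta(u)$ cancels, and we get
\[
\sigma(v)\leq3K(K+4)/\eta.
\]

\emph{The neighborhood of $u$.} For $y\in B_u(1)$ we have $d_u\leq d_y+1$. By (\ref{H2}), $\eta\leq g(u,v)\leq\Gamma_0(y,v)\leq K\sigma(v)/\sigma(y)$. Therefore
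\[
\sigma(y)\leq M:=3K^2(K+4)/\eta^2\qquad\text{for all }y\in B_u(1).
\]

\emph{The vertex $h$.} If $\dist(u,h)\geq2$, then (\ref{cover2}) and (\ref{H2}) give $\Gamma_1(h,u)\leq3\delta(u)KM/\sigma(h)$. Using (\ref{H3}) and (\ref{H1}), and dividing by $\delta(u)\geq1$, we obtain
\[
g(u,h)\leq\frac{3KM+K^2}{\sigma(h)}+\xi.
\]
This holds trivially when $\dist(u,h)\leq1$ as well. Hence, by (\ref{H2}),
\[
\eta\leq g(u,v)\leq g(u,h)+\Gamma_0(h,v)\leq\frac{3KM+K^2+K\sigma(v)}{\sigma(h)}+\xi.
\]
As $\eta\leq7$, the numerator is $O(\eta^{-2})$. As $\xi<\eta/2$, we conclude that $\eta^3=O(1/\sigma(h))$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
If $D\leq2$, then $A_{u,v}(c)$ is empty for $c\geq2$ and there is nothing to prove. Let $D\geq3$. The sum in part A is at most $n\,\E|d_u-d_v|$, and we prove parts A and C for this larger quantity.

\emph{Part (A.):} If $\Delta'<(176\log D)^3$, the claim follows from Lemma~\ref{absolute} when $c_0\geq14\cdot176$. Otherwise, Lemma~\ref{boot} gives $\Lambda\leq10$ and $\beta\leq880\log D/\Delta'^{1/3}$. By Lemmas~\ref{weights} and~\ref{delete}B, we can apply Lemma~\ref{chain} with $r=0$, $\sigma=\kappa$, $K=70$, $\xi=\beta$ and $h=w$. Since $\kappa(w)\geq\Delta'$, the claim follows.

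\emph{Part (B.):} The sum is at most $2\alpha n$. Apply the first bound of Lemma~\ref{boot} with $\Lambda\leq5+28\log D$.

\emph{Part (C.):} By part A we may assume $D\geq100$. Put $r=\lceil D/20\rceil\geq5$. If $\dist(x,y)\geq r-1$, then $\dist(x,y)-1\geq3r/5\geq3D/100$. For such pairs, Lemmas~\ref{delete}C and~\ref{absolute} give
\[
\delta(x)g(x,y)\leq\Gamma_1(y,x)+67g(y,x)\leq478.
\]
Together with (\ref{cover2}), this shows that (\ref{H1})--(\ref{H3}) hold for all pairs at distance at least $r$, with $\sigma=\delta$, $K=1500$ and $\xi=0$.

Suppose first that $\dist(u,v)\geq D/6$, which is at least $2r$. The vertex $w$ may be close to $u$ or $v$, so we look for a substitute. A shortest path of length $D$ contains four vertices at pairwise distances at least $\lfloor D/3\rfloor$. Each of $u,v,w$ is at distance less than $\lfloor D/3\rfloor/2$ from at most one of them. So one of the four, say $x_0$, is at distance at least $\lfloor D/3\rfloor/2$ from all of $u,v,w$. Every vertex of $B_{x_0}(2)$ is then at distance at least $D/6-3\geq D/10+2\geq2r$ from $u,v,w$.

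Let $h$ maximize $\delta$ over $B_{x_0}(2)$. By Lemma~\ref{safe}A, two applications of (\ref{cover2}), and (\ref{H2}),
\[
1\leq\E[d_w-d_{x_0}+2]\leq\Gamma_2(w,x_0)\leq9\delta(h)^2\max_{y\in B_{x_0}(2)}\Gamma_0(w,y)\leq\frac{9K\delta(h)^3}{\Delta'}.
\]
Thus $\delta(h)=\Omega(\Delta'^{1/3})$, and Lemma~\ref{chain} gives $\E|d_u-d_v|\leq1+O(\Delta'^{-1/9})$.

Finally, let $u,v$ be arbitrary. Among three vertices at pairwise distances at least $\lfloor D/2\rfloor$, one, say $y$, is at distance at least $\lfloor D/2\rfloor/2\geq D/6$ from both $u$ and $v$. Then $\E|d_u-d_v|\leq\E|d_u-d_y|+\E|d_y-d_v|\leq2+O(\Delta'^{-1/9})$. \qed
\end{proof}

When $\Delta'\geq(176\log D)^3$, Lemmas~\ref{delete}A and~\ref{boot} also give $\E|d_u-d_v|\leq1+20/\delta'_{uv}$. In this range, therefore, our method also recovers the error term of (\ref{old}) up to a constant factor.

The next example shows that the leading constant in part A cannot be lowered, and that the vertices of $A_{u,v}(2)$ cannot be included in part B. Finite geometries were used before to construct equilibria, in \cite{AEEMR06} and \cite{ABGL26}.

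\begin{proposition}\label{sharp}
For every $m\geq3$ there is a graph in SSE with $n=7m+8$, $D=3$ and $\Delta'=3m+6$, and with two vertices $u,v$ such that $\sum_c c\,|A_{u,v}(c)|=n-3$ and $|A_{u,v}(2)|=2m$.
\end{proposition}
\begin{proof}
Form a clique on the seven points of the Fano plane. For each line, add $m$ vertices, its \emph{copies}, adjacent to the three points of that line. The resulting graph $H$ has diameter $2$. Obtain $G$ by attaching a leaf $u$ to a point $p$.

A vertex of eccentricity at most $2$ has the least possible cost for its degree, and its own swaps preserve its degree. So it has no profitable swap. Neither has $u$, because $p$ has maximum degree, and hence minimum distance sum, in $H$.

It remains to consider a copy $z$ of a line $L$ that misses $p$. Only $u$ is at distance $3$ from $z$, so swapping $zx$ for $zy$ saves at most $2$ in total. The two other lines through $x$ meet each other, and $L$, only in $x$. At least one of them does not contain $y$, and its copies other than $y$ move from distance $2$ to distance at least $3$. The loss is at least $m-1\geq2$, so $G$ is in SSE.

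Let $v\neq p$ be a point. The distances from $u$ and $v$ differ by $2$ on the copies of the two lines that contain $v$ but not $p$. They differ by $1$ on the copies of the three lines that contain both or neither, and on the five points other than $p$ and $v$. On the rest of $V\setminus\{u,v\}$ they are equal. The sum is $4m+3m+5=n-3$. \qed
\end{proof}

\section{Large Degree, Large $k$-Vicinity and Dense Graphs}\label{dense}

We now bound the diameter by showing that vicinities grow quickly, following the scheme of \cite{DHMZ12,ADHL13,LLM19}. There are two differences. We use the gains of the single vertex $w$ to force growth around \emph{every} vertex. We also count overlapping vicinities instead of packing disjoint ones, so that the radius roughly doubles at each step. Let $b(k)=\min_x|B_x(k)|$.

\begin{lemma}\label{growth}
Let $k\geq0$ and $s\geq32$ be integers. If $b(2k+s)\leq n/2$, then $b(2k+s)\geq\frac{s\Delta'}{4\Lambda}\,b(k)$.
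\end{lemma}
\begin{proof}
Let $B=B_u(2k+s)$ have size $b(2k+s)$. Suppose that $Z\notin B$, and let $y$ be the vertex at distance $k+s$ from $u$ on a shortest path to $Z$. Every $x\in B_y(k)$ lies in $B$ and satisfies $d_x\leq d_u-s$. Hence, whenever $Z\notin B$,
\[
\sum_{x\in B}(d_w-d_x-1)^+\geq b(k)\left(s-2-(d_u-d_w-1)^+\right).
\]
This event has probability at least $1/2$. Taking expectations and using Lemmas~\ref{delete}A and~\ref{absolute}, we get
\[
|B|\,\frac{\Lambda}{\Delta'}\geq\sum_{x\in B}g(w,x)\geq b(k)\left(\frac{s-2}{2}-7\right)\geq\frac{s}{4}\,b(k),
\]
as required. \qed
\end{proof}

\begin{theorem}\label{diam}
Let $G$ be in SSE and let $t$ be the least positive integer with $\Delta'^{\,t}\,2^{t(t-1)/2}\geq n$. Then $D=O(t^22^t)$.
\end{theorem}
\begin{proof}
We may assume $D\geq3$. Put $s=\lceil4\Lambda\rceil+12$, so that $s\geq32$ and $s=O(\log D)$. Let $k_i=i2^{i-1}s$. Then $k_0=0$ and $k_{i+1}=2k_i+2^is$.

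If $b(k_t)\leq n/2$, then Lemma~\ref{growth} gives $b(k_{i+1})\geq2^i\Delta'\,b(k_i)$ for all $i<t$. This yields $b(k_t)\geq n$, a contradiction. So any two $k_t$-vicinities intersect, and $D\leq2k_t=O(t2^t\log D)$. It follows that $\log D=O(t)$, which completes the proof. \qed
\end{proof}

\begin{corollary}\label{cases}
Let $G$ be in SSE. Then the following hold:
\begin{description}
\item[A.] If $\Delta'\geq n^\epsilon$ or $e(G)\geq n^{1+\epsilon}$, where $0<\epsilon\leq1$ may depend on $n$, then $D=O(\epsilon^{-2}2^{1/\epsilon})$.
\item[B.] If the hypothesis of part A holds with $\epsilon=1/(l\log\log n)$ for a fixed $l>0$, then $D=O((\log\log n)^2\log^l n)$.
\item[C.] In all cases, $D=O(2^{\sqrt{2\log n}}\log n)$.
\end{description}
\end{corollary}
\begin{proof}
If $e(G)\geq n$, then deleting the leaves does not decrease the average degree, so $\Delta'\geq2e(G)/n$. Under either hypothesis of part A we thus have $t\leq\lceil1/\epsilon\rceil$. Part B is a special case. For part C, if $D\geq3$, then $\Delta'\geq2$ and hence $t\leq\lceil\sqrt{2\log n}\,\rceil$. \qed
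\end{proof}

By the construction of \cite{ABGL26}, a bound as in part A must grow at least linearly in $1/\epsilon$. Note that $\Delta'$ does not count leaves. When the only large degree is due to the leaves of $p$, the maximum degree bound of \cite{NPRS15} applies, but parts A and B do not.

Let $\Delta^{(k)}=\max_u|B_u(k)|$. The vicinity bound of \cite{NPRS15} is $D\leq6n/\Delta^{(k)}+4k+2$. For large $\Delta'$ we reduce its first term by a factor of order $\Delta'^{1/3}$.

\begin{corollary}
Let $G$ be in SSE with $\Delta'\geq(176\log D)^3$. Then $D\leq\frac{440\,n}{\Delta'^{1/3}\Delta^{(k)}}+4k+4$ for every $k\geq0$.
\end{corollary}
\begin{proof}
We may assume $D\geq3$. For any $u$ there is a vertex $v$ with $\dist(u,v)\geq D/2$, and then $d_v-d_u\geq D/2-2k$ on $B_u(k)$. Hence
\begin{equation}\label{vicinity}
(D/2-2k-2)\,|B_u(k)|\leq\alpha n,
\end{equation}
and the claim follows from Lemma~\ref{boot}. \qed
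\end{proof}

Inequality (\ref{vicinity}) needs no assumption on $\Delta'$. With $k=\lfloor D/6\rfloor$ and $\alpha\leq7$, it shows that, for each $u$, the distance condition in Theorem~\ref{main}C excludes only $O(n/D)$ vertices $v$.

\section{Conclusions and Future Work}\label{conclusions}

We showed that one vertex with $\omega(\log^3D)$ non-leaf neighbors forces the distances from any two vertices of a graph in SSE to differ by at most $1+o(1)$ on average, and that the constant $1$ is optimal. One vertex with polynomially many non-leaf neighbors forces constant diameter.

We do not know whether the factor $\log D$ in Theorem~\ref{main}A is needed for nearby pairs, or whether the exponent $1/3$ can be raised to $1$. Our method also leaves open whether the bound $(1+o(1))n$ holds for large equilibria in which $\Delta'$ stays bounded. Finally, our proofs use that both endpoints of an edge may swap it, and it would be interesting to know what remains true in the asymmetric model of \cite{MS12}.

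\end{document}
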